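# A Constant-Factor Approximation for Single-Source Multi-Route Cuts with Any Fixed Number of Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-source $K$-route cut problem we are given an undirected graph with arbitrary non-negative edge costs, a source and $h$ sinks. The goal is to delete edges of minimum cost so that no sink has $K$ edge-disjoint paths to the source. For every $K\ge2$, the published approximation ratios grow at least logarithmically with $h$. We remove this dependence without relaxing the threshold $K$. We obtain a $32$-approximation in polynomial time for every fixed $K$, and an $O(K^2)$-approximation in polynomial time when $K$ is part of the input. We also determine the values of $K$ for which the single-source flow-cut gap is bounded. For $K=2$ the gap is at most $4$, which answers a question of Chekuri and Khanna. For every $K\ge3$ it can be as large as $\frac12\log_2h$, even in series-parallel graphs. Our algorithms avoid this obstruction by using a covering relaxation and a new correlated rounding procedure.

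## 1 Introduction

Let $G=(V,E)$ be an undirected graph in which edge $e$ has cost $c(e)\ge0$. Let $s$ be a source and $T\subseteq V\setminus\{s\}$ a set of $h$ sinks. A set $F\subseteq E$ *$K$-separates* $t$ from $s$ if $G-F$ has fewer than $K$ edge-disjoint $s$-$t$ paths. The *single-source $K$-route cut* problem asks for a cheapest $F$ that $K$-separates every sink from $s$. Such cuts are the obstructions to multi-route flows [10], in which each unit of traffic travels along $K$ edge-disjoint paths so as to survive failures.

When $K=1$ the number of sinks is irrelevant, since they can be merged into one. For $K\ge2$ this is no longer possible, because each sink is entitled to its own $K-1$ surviving edges. Chekuri and Khanna [5] observed that the case $K=2$ already contains multiway cut. They gave an $O(\log n)$-approximation for this case by rounding the LP that is dual to maximum 2-route flow. They asked whether that LP gives a constant factor, and they left $K\ge3$ open. Later work reached larger $K$, but with general costs every published guarantee still grows with the number of sinks. We show that this growth is unnecessary for approximation, although it is unavoidable for flow-cut duality once $K\ge3$.

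**Results:** Throughout, graphs are undirected, edges are deleted, paths are edge-disjoint, and all sinks have the same threshold $K$. Costs are arbitrary and the algorithms are deterministic.

- There is a $32$-approximation running in time $|E|^{O(K)}$ times a polynomial in the input size (Theorem 1). The ratio depends on neither $h$ nor $K$.
- There is an $O(K^2)$-approximation running in polynomial time for all $K$ (Theorem 2).
- For $K=2$ the flow-cut gap is at most $4$ (Theorem 3). This case also has a simple $2$-approximation (Remark 5.1).
- For every $K\ge3$ there are series-parallel instances with flow-cut gap at least $1+\frac12\log_2h$ (Theorem 4). The same bound holds for the stronger LP of Barman and Chawla [2].

Both algorithmic results have the form one can hope for. The problem is APX-hard for $K=2$ [5]. When $K$ is part of the input, a constant ratio even for one sink would give a constant ratio for Densest $k$-Subgraph [8].

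**Algorithmic ideas:** Up to a factor of 2, the problem is to cover $T$ by vertex sets, where a set costs its whole boundary except for the $K-1$ most expensive edges. Treating this as a general set cover problem loses $\log h$. The usual way to avoid that loss in cut problems is to remove from each chosen set the vertices that are already covered. Here this is dangerous. The trimmed set inherits the expensive boundary edges of its neighbours, and it can cost far more than the original.

We use two ideas. First, every set $Q$ comes with a cap on edge costs such that any subset of $Q$ can be dealt with for the price of its capped boundary: either the subset itself is cheap, or its capped boundary pays for all of $Q$. Second, we round the sets in decreasing order of their caps. A discrepancy between the ends of an edge then affects only sets that value the edge no more than the set that caused it. A direct implementation of this idea produces a harmonic sum, much like the random scaling in [5]. The sum becomes bounded if a vertex stays uncovered with probability equal to the *square* of its remaining fractional demand.

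**Related Work:** Bruhn *et al.* [3] gave a $2(K-1)$-approximation for unit costs. For general costs, Barman and Chawla [2] obtained $O(\log h)$ for $K=2$. For larger $K$ they obtained $O(\sqrt h\log h)$ while exceeding the threshold by a factor of 6. Kolman and Scheideler [13] met the threshold exactly, with ratio and flow-cut gap $2^{O(K)}\log^2h$. The multicut version is studied in [2, 5, 6, 8, 12]. For a single sink and unbounded $K$, Chuzhoy *et al.* [6] gave a $(K+1)$-approximation.

Several of our ingredients come from earlier work. The cost of a set is the "$k$-cost" of [2], and capping edge costs appears in [6, 8]. The uncrossing in Lemma 1 is standard; see [4]. Our rounding uses common random thresholds, as Kleinberg and Tardos [11] do for uniform metric labeling, where all labels have the same cut function. Reverting from a bad piece to the set it came from is reminiscent of the min-max partitioning algorithm of Bansal *et al.* [1]. Section 4 uses tree packings in the manner of Karger [9]. Section 5.1 builds on the reduced lengths that Suurballe and Tarjan [16] use to find shortest pairs of disjoint paths.

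## 2 Preliminaries

Parallel edges are allowed. Let $n=|V|$ and $m=|E|$, and let $\mathsf{OPT}$ be the optimal cost. For a function $g$ and a set $A$ we write $g(A)=\sum_{a\in A}g(a)$. Functions on $T$ are extended by zero to $V$.

A *region* is a subset of $V\setminus\{s\}$, and $\delta(Q)$ is the set of edges with exactly one end in $Q$. To *buy* a region $Q$ is to delete all edges of $\delta(Q)$ except the $K-1$ most expensive ones. We denote the cost of doing so by $f(Q)$; it is zero if $|\delta(Q)|<K$. Buying $Q$ $K$-separates all its vertices from $s$, whatever else is deleted.

**LP Relaxations:** The *path LP* of [5] minimizes $\sum_ec(e)x(e)$ over $x\ge0$. Its constraints say that any $K$ edge-disjoint paths from $s$ to a common sink have total $x$-length at least 1. Its dual packs such $K$-tuples of paths into the capacities $c$, which is the maximum $K$-route flow problem with each tuple counted once. The *flow-cut gap* is the ratio of $\mathsf{OPT}$ to the value of this LP.

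Our algorithms use the following *covering LP*, which has a variable for each region.

$$\mathsf{LP}=\min\Big\{\sum_Qf(Q)z_Q\ :\ \sum_{Q\ni t}z_Q\ge1\ \ \forall t\in T,\quad z\ge0\Big\}.$$

Its dual maximizes $y(T)$ over $y:T\to\mathbb R_{\ge0}$, subject to $y(Q)\le f(Q)$ for all regions $Q$.

**Lemma 1** *For every feasible cut $F$ there are disjoint regions that cover $T$ and each have at most $K-1$ boundary edges outside $F$. Consequently $\mathsf{LP}\le2\,\mathsf{OPT}$.*

**Proof:** Let $d(Q)=|\delta(Q)\setminus F|$. By Menger's theorem, each sink lies in a region with $d(Q)\le K-1$. Suppose two of these regions $A,B$ intersect. Since $d(A\setminus B)+d(B\setminus A)\le d(A)+d(B)$, we may assume $d(A\setminus B)\le K-1$, and we replace $A$ by $A\setminus B$. This preserves the union and decreases the total size, so eventually the regions are disjoint. Each resulting region has $f(Q)\le c(F\cap\delta(Q))$, and each edge lies on at most two boundaries. $\square$

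### 2.1 A Capping Lemma

For $\lambda\ge0$ let $c^\lambda(e)=\min\{c(e),\lambda\}$.

**Lemma 2** *Let $Q$ and $R$ be regions and let $\lambda\ge0$.*

*(a) $c^\lambda(\delta(Q))\le f(Q)+(K-1)\lambda$.*

*(b) If $c^\lambda(\delta(R))<K\lambda$, then $f(R)\le c^\lambda(\delta(R))$.*

*(c) If $\lambda=f(Q)/K$, then $c^\lambda(\delta(Q))\le2f(Q)$ and $\min\{f(R),f(Q)\}\le c^\lambda(\delta(R))$.*

**Proof:** For (a), each of the at most $K-1$ edges that survive when $Q$ is bought has capped cost at most $\lambda$. For (b), at most $K-1$ edges of $\delta(R)$ cost $\lambda$ or more, and the cap does not affect the others. The first part of (c) follows from (a). For the second part, either $c^\lambda(\delta(R))\ge K\lambda=f(Q)$, or (b) applies. $\square$

## 3 Single-Source Cuts for Fixed $K$

Let $z$ be a feasible solution of the covering LP. Its support consists of regions $Q_1,\dots,Q_N$ with values $z_1,\dots,z_N$. We round it as follows.

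1. Number the regions so that $f(Q_1)\ge\dots\ge f(Q_N)$. Let $w_i=c^{\lambda_i}$, where $\lambda_i=f(Q_i)/K$.

2. For each vertex $v$ and $0\le i\le N$, define the remaining demand
$$r_i(v)=\max\Big\{0,\ 1-\sum_{j\le i:\ v\in Q_j}z_j\Big\}.$$
For $i\ge1$ let $q_i(v)=\big(r_i(v)/r_{i-1}(v)\big)^2$, with $q_i(v)=1$ if $r_{i-1}(v)=0$.

3. Initially all vertices are unassigned. In round $i=1,\dots,N$, pick $\theta_i$ uniformly and independently from $(0,1]$. Assign to $R_i$ every unassigned vertex $v$ with $q_i(v)<\theta_i$.

4. For each $i$, buy the cheaper of $R_i$ and $Q_i$.

Step 1 ensures that $w_1(e)\ge\dots\ge w_N(e)$ for every edge $e$.

### 3.1 Feasibility

**Lemma 3** *The algorithm always outputs a feasible cut. A vertex $v$ is unassigned after round $i$ with probability $r_i(v)^2$.*

**Proof:** The probability is $\prod_{j\le i}q_j(v)$, which telescopes to $r_i(v)^2$. A sink $t$ has $r_N(t)=0$, so $q_i(t)=0$ for some $i$, and $t$ is assigned in that round at the latest. If $v\notin Q_i$ then $q_i(v)=1$, so $R_i\subseteq Q_i$. Hence the region bought for index $i$ contains $R_i$, and every sink lies in a bought region. $\square$

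### 3.2 Cost Analysis

Fix an edge $e=uv$. Say that round $i$ *splits* $e$ if both ends are unassigned before the round and exactly one is assigned during it. Let $p_i$ be the probability of this event, and let

$$D_j=\sum_{i\le j:\ e\in\delta(Q_i)}z_i .$$

The main lemma bounds the splitting probability for every prefix of the rounds, in terms of the LP solution on that prefix alone.

**Lemma 4** *For every $j$, we have $\sum_{i\le j}p_i\le4D_j$.*

**Proof:** Consider a round $i\le j$. Let $a\le b$ be the two numbers $r_{i-1}(u)$ and $r_{i-1}(v)$. By Lemma 3, both ends are unassigned before the round with probability at most $a^2$. As $\theta_i$ is independent of the earlier rounds,

$$p_i\le a^2\,|q_i(u)-q_i(v)|.$$

Thus $p_i=0$ if $a=0$, or if neither end is in $Q_i$. Assume $a>0$ and consider the two remaining cases.

*Case 1: exactly one end, say $u$, is in $Q_i$.* Then $q_i(v)=1$, and

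$$p_i\le r_{i-1}(u)^2\,(1-q_i(u))=r_{i-1}(u)^2-r_i(u)^2\le2z_i .$$

These rounds contribute at most $2D_j$ in total.

*Case 2: both ends are in $Q_i$.* Let $\zeta_i=\min\{z_i,a\}$. At the end with remaining demand $a$, the value of $q_i$ is $(1-\zeta_i/a)^2$. At the other end it is $\max\{0,1-z_i/b\}^2$, which lies between $(1-\zeta_i/a)^2$ and $(1-\zeta_i/b)^2$. Therefore

$$p_i\le a^2\cdot2\Big(\frac{\zeta_i}{a}-\frac{\zeta_i}{b}\Big)=2\zeta_i\,\frac ab\,(b-a)\le2\zeta_i(b-a).$$

Only regions that contain exactly one end of $e$ make the two remaining demands differ, so $b-a\le D_j$. Moreover, $\zeta_i$ is exactly the amount by which $\min\{r(u),r(v)\}$ drops in round $i$. This minimum starts at 1, never increases and stays non-negative. So the $\zeta_i$ sum to at most 1, and these rounds also contribute at most $2D_j$. $\square$

**Lemma 5** *Given $z$ with its support listed explicitly, one can find in deterministic polynomial time a feasible cut of cost at most $16\sum_if(Q_i)z_i$.*

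**Proof:** By Lemma 2(c), Step 4 costs at most $\sum_iw_i(\delta(R_i))$. An edge that is never split contributes nothing to this sum. An edge $e$ that is split in round $i$ lies in $\delta(R_i)$ and in at most one other set $\delta(R_{i'})$, where $i'>i$. It therefore contributes at most $2w_i(e)$. Let $\Phi$ be the sum of these upper bounds over all split edges.

Put $w_{N+1}=0$. The differences $w_j(e)-w_{j+1}(e)$ are non-negative, so summation by parts and Lemma 4 give

$$\begin{aligned}\sum_ip_iw_i(e)&=\sum_j\big(w_j(e)-w_{j+1}(e)\big)\sum_{i\le j}p_i\\&\le4\sum_j\big(w_j(e)-w_{j+1}(e)\big)D_j=4\sum_{i:\ e\in\delta(Q_i)}z_iw_i(e).\end{aligned}$$

Summing over the edges and using Lemma 2(c) again,

$$\mathbb E[\Phi]\le8\sum_iz_i\,w_i(\delta(Q_i))\le16\sum_if(Q_i)z_i .$$

We derandomize by conditional expectations. If $u$ and $v$ are unassigned before round $i$, they both remain so with probability $\min\{q_i(u),q_i(v)\}$, and $uv$ is split with probability $|q_i(u)-q_i(v)|$. So the expectation of $\Phi$ given $\theta_1,\dots,\theta_i$ can be computed in polynomial time. Each $\theta_i$ has at most $n+1$ ranges with different outcomes, and we choose the best. $\square$

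It remains to solve the covering LP. To separate over its dual we must minimize $f(Q)-y(Q)$. We have

$$\min_Q\big(f(Q)-y(Q)\big)=\min_{Y\subseteq E,\ |Y|\le K-1}\ \min_Q\big(c(\delta(Q)\setminus Y)+y(T\setminus Q)\big)-y(T).$$

For each $Y$, the inner minimum is a minimum cut between $s$ and a new vertex that is joined to each sink $t$ by an edge of capacity $y(t)$. Separation thus takes $m^{O(K)}$ minimum cut computations. The ellipsoid method [7] then finds an optimal primal solution supported on polynomially many regions. Lemmas 1 and 5 now give our main result.

**Theorem 1** *The single-source $K$-route cut problem has a deterministic $32$-approximation that runs in time $m^{O(K)}$ times a polynomial in the input size.*

## 4 Single-Source Cuts for Unbounded $K$

The rounding above takes polynomial time for every $K$. We now show how to solve the covering LP within a factor $O(K^2)$ in polynomial time. The plan is to construct a short list of regions that, together with ordinary cuts, nearly implies all the dual constraints.

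We delete the edges of cost zero, scale the other costs to positive integers, and discard the sinks that are already $K$-separated. Then $1\le f(Q)\le c(E)$ for every region that meets $T$. Let $\Lambda$ be the set of powers of two in $[2,4c(E)]$. For $\lambda\in\Lambda$, let $U_\lambda$ consist of $s$ and all vertices $v$ whose minimum $s$-$v$ cut has cost at least $\lambda$.

We use two classical theorems.

- *Splitting off* [14]. Suppose all degrees of a multigraph are even, and let $w$ be a vertex. The edges at $w$ can be paired, and each pair $aw,wb$ replaced by an edge $ab$, without changing the edge-connectivity between any two other vertices. Loops are discarded.
- *Tree packing* [15, 17]. A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.

Both are constructive in polynomial time, by maximum flow computations and by matroid union respectively.

**Lemma 6** *For each $\lambda\in\Lambda$ one can compute in polynomial time $m$ orderings of $U_\lambda\setminus\{s\}$ with the following property. If $Q$ is a region with $c^\lambda(\delta(Q))<K\lambda$, then in one of the orderings $Q\cap U_\lambda$ is a union of at most $2K+1$ intervals.*

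**Proof:** Assume $U_\lambda\neq\{s\}$. Replace each edge $e$ by $2\lceil m\,c^\lambda(e)/\lambda\rceil\le2m$ parallel copies. A cut that separates two vertices of $U_\lambda$ separates one of them from $s$. It has cost at least $\lambda$, and hence also capped cost at least $\lambda$. So it now has at least $2m$ edges. The boundary of $Q$ has fewer than $2mK+2m$ edges.

All degrees are even. Split off the vertices outside $U_\lambda$ one at a time; this never enlarges the boundary of $Q$. The result is a $2m$-edge-connected multigraph on $U_\lambda$, and we take $m$ edge-disjoint spanning trees in it. For each tree, list the vertices in depth-first preorder from $s$.

One of the trees has at most $2K+1$ edges on the boundary of $Q$. The depth-first tour of this tree traverses each edge twice and starts and ends outside $Q$. So it enters $Q$ at most $2K+1$ times. Each maximal interval of vertices of $Q$ in the preorder requires its own entry. $\square$

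For every $\lambda\in\Lambda$, every one of its orderings and every interval $I$ of that ordering, compute a region $Q\supseteq I$ that minimizes $c^\lambda(\delta(Q))$. This is a minimum cut computation. Let $\mathcal C$ be the resulting family, which has polynomial size.

**Lemma 7** *Suppose $y:T\to\mathbb R_{\ge0}$ satisfies*

*(i) $y(Q)\le c(\delta(Q))$ for every region $Q$, and*

*(ii) $y(Q)\le f(Q)$ for every $Q\in\mathcal C$.*

*Then $y(Q^*)\le28K^2f(Q^*)$ for every region $Q^*$.*

**Proof:** We may assume that $Q^*$ meets $T$. Choose $\lambda\in\Lambda$ with $2f(Q^*)\le\lambda<4f(Q^*)$. By Lemma 2(a), $c^\lambda(\delta(Q^*))<K\lambda$.

By (i) and the max-flow min-cut theorem, all sinks $t$ can simultaneously send $y(t)$ units of flow to $s$ within the capacities $c$. Decompose this flow into paths, and stop each path at its first vertex in $U_\lambda$. Let $\hat y(u)$ be the amount of flow that stops at $u$.

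An edge used by a stopped path has an end $v\notin U_\lambda$. All the original paths through $v$ cross a cut of cost less than $\lambda$. So the stopped paths put at most $c^\lambda(e)$ units on each edge $e$. It follows that

$$|\hat y(Q)-y(Q)|\le c^\lambda(\delta(Q))\qquad\text{for every region }Q.\tag{1}$$

By Lemma 6, $Q^*\cap U_\lambda$ is a union of at most $2K+1$ intervals. Let $I$ be one of them, and let $Q\in\mathcal C$ be the region computed for it. Since $Q^*\supseteq I$, we have $c^\lambda(\delta(Q))\le c^\lambda(\delta(Q^*))<K\lambda$. Lemma 2(b) and (ii) give $y(Q)\le f(Q)<K\lambda$. Then (1) gives $\hat y(I)\le\hat y(Q)\le2K\lambda$.

The function $\hat y$ is supported on $U_\lambda$. Summing over the intervals and applying (1) to $Q^*$, we obtain

$$y(Q^*)\le\hat y(Q^*)+K\lambda\le(2K+1)\,2K\lambda+K\lambda\le7K^2\lambda\le28K^2f(Q^*).\qquad\square$$

Now maximize $y(T)$ over $y\ge0$ subject to (i) and (ii). By Lemma 7, dividing any feasible $y$ by $28K^2$ gives a feasible dual solution of the covering LP. So the optimum is at most $28K^2\,\mathsf{LP}$.

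One minimum cut computation separates the constraints (i), and the constraints (ii) are explicit. The ellipsoid method therefore finds, in polynomial time, an optimal solution of the dual of this program with polynomial support. That solution is a fractional cover of $T$ in which each region is priced at $f(Q)$ or at $c(\delta(Q))\ge f(Q)$. Hence it is a solution of the covering LP of cost at most $28K^2\,\mathsf{LP}$. We round it using Lemma 5.

**Theorem 2** *The single-source $K$-route cut problem, with $K$ part of the input, has a deterministic polynomial-time $O(K^2)$-approximation.*

## 5 The Flow-Cut Gap

We return to the path LP, and show that it behaves quite differently for $K=2$ and for $K\ge3$.

### 5.1 Two Routes

Let $K=2$ and let $x$ be feasible for the path LP. We may assume that $G$ is connected. Let $d(v)$ be the $x$-distance from $s$ to $v$. Replace each edge $e=uv$ by two opposite arcs, and give the arc $(u,v)$ the reduced length

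$$\ell_0(u,v)=x(e)+d(u)-d(v)\ge0 .$$

The two arcs of $e$ have total length $2x(e)$. Every vertex is reachable from $s$ along arcs of length zero.

For arc lengths $\ell$, let $\Delta(v;\ell)$ be the least total length of two arc-disjoint paths from $s$ to $v$, or $\infty$ if there are no such paths. Cancelling opposite arcs turns two arc-disjoint paths into two edge-disjoint paths of no greater $x$-length. Since the terms $d(\cdot)$ telescope along each path,

$$\Delta(t;\ell_0)\ge1-2d(t)\qquad\text{for every sink }t.\tag{2}$$

We now decrease the arc lengths continuously. Let $\ell_\tau$ be the lengths at time $\tau\ge0$, and let $Z_\tau$ be the set of arcs of length zero. Every non-empty region is entered by at least one arc of $Z_\tau$. Call it *thin* if it is entered by exactly one. By submodularity of the in-degree, the union of two intersecting thin regions is thin. So the maximal thin regions are disjoint.

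An arc of positive length is *active* if it enters a maximal thin region. Active arcs shrink at unit rate, and the other arcs keep their length. The set $Z_\tau$ only grows, so time is divided into finitely many phases, in each of which $Z_\tau$ and the active arcs are constant.

Let $A_\tau$ be the set of edges that have an active arc at time $\tau$. It contains all but one of the boundary edges of each maximal thin region. So it 2-separates from $s$ every vertex that lies in a thin region. Each edge $e$ belongs to $A_\tau$ for total time at most $2x(e)$.

**Lemma 8** *If $v\neq s$ and $\tau<\Delta(v;\ell_0)$, then $v$ lies in a thin region at time $\tau$.*

**Proof:** By Menger's theorem, $v$ lies in a thin region at time $\tau$ if and only if $\Delta(v;\ell_\tau)>0$. So it suffices to show that $\Delta(v;\cdot)$ decreases at rate at most 1. Let a phase begin at time $\alpha$, and let $\beta\ge\alpha$ be no later than its end. We prove that

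$$\Delta(v;\ell_\alpha)\le\Delta(v;\ell_\beta)+(\beta-\alpha).$$

We may assume that $\Delta(v;\ell_\alpha)>0$ and $\Delta(v;\ell_\beta)<\infty$. Let $Z=Z_\alpha$, and let $P$ be the maximal thin region containing $v$ at time $\alpha$. Let $J$ be the arc set of two paths attaining $\Delta(v;\ell_\beta)$.

Fix a simple path $W\subseteq Z$ from $s$ to $v$. It uses the unique arc of $Z$ that enters $P$, and it never leaves $P$. For an arc set $B\supseteq W$, let $B_W$ be the residual digraph, obtained from $B$ by reversing the arcs of $W$. Then $B$ contains two arc-disjoint $s$-$v$ paths if and only if $B_W$ contains an $s$-$v$ path.

Let $X$ be the set of vertices not reachable from $s$ in $Z_W$. It contains $v$. Every arc of $Z$ that enters $X$ lies on $W$, and no arc of $W$ leaves $X$. Thus $X$ is thin, and $X\subseteq P$. In other words, every vertex outside $P$ is reachable from $s$ in $Z_W$.

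Take an $s$-$v$ path in $(Z\cup J)_W$, and let $a$ be its last arc entering $P$. This is not a reversed arc, since $W$ never leaves $P$. It is not an arc of $Z$, since the only such arc entering $P$ has been reversed. So $a\in J$.

Let $B$ consist of $Z$, the arc $a$, and the arcs of $J$ with both ends in $P$. The tail of $a$ is reachable in $Z_W$, and the rest of our path lies in $B_W$. Hence $B$ contains two arc-disjoint $s$-$v$ paths. No arc with both ends in $P$ is active, because the maximal thin regions are disjoint. So $a$ is the only arc of $B$ that shrinks during the phase, and

$$\Delta(v;\ell_\alpha)\le\ell_\alpha(B)\le\ell_\beta(J)+(\beta-\alpha).\qquad\square$$

Pick $\theta$ uniformly from $(0,1/2)$ and output

$$F=\delta(\{v:d(v)\ge\theta\})\ \cup\ A_{1-2\theta}.$$

The first set disconnects every sink with $d(t)\ge\theta$. Any other sink has $\Delta(t;\ell_0)>1-2\theta$ by (2), so the second set 2-separates it by Lemma 8. An edge $e$ lies in the first set with probability at most $2x(e)$. Since $1-2\theta$ is uniform on $(0,1)$, the same bound holds for the second set. The expected cost is at most $4\sum_ec(e)x(e)$, which proves the following.

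**Theorem 3** *The flow-cut gap of the single-source 2-route cut problem is at most $4$.*

**Remark 5.1** For $K=2$, a $2$-approximation can be obtained without any LP. For an edge $e=uv$, let $\mu(e)$ be the cost of a minimum $u$-$v$ cut in $G-e$. Deleting that cut makes $e$ a bridge. Put $c'(e)=\min\{c(e),\mu(e)\}$, and find an ordinary minimum cut $C$ between $s$ and $T$ with respect to $c'$. For each $e\in C$, pay $c'(e)$ to delete $e$ or to make it a bridge. The result is feasible, since two edge-disjoint $s$-$t$ paths cannot use a bridge.

To bound the cost, let $F$ be optimal and let $Q_1,Q_2,\dots$ be the regions given by Lemma 1. If $e\in\delta(Q_j)\setminus F$, then $\mu(e)\le c(F\cap\delta(Q_j))$. Hence

$$c'(C)\le c\Big(F\cap\delta\big(\textstyle\bigcup_jQ_j\big)\Big)+\sum_jc(F\cap\delta(Q_j)).$$

The right side counts each edge of $F$ at most twice.

### 5.2 Three or More Routes

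Fix $K\ge3$. Let $k_d=K-2$ for odd $d$ and $k_d=1$ for even $d$, so that $k_d+k_{d-1}=K-1$. We define networks $L_d(u,v)$ with an ordered pair of *ports* $u,v$.

- $L_0(u,v)$ is a single *light* edge $uv$.
- For $d\ge1$, the network $L_d(u,v)$ has a new vertex $w$, its *center*, joined to $u$ by a bundle of $k_d$ parallel *heavy* edges. It also has two copies of $L_{d-1}(v,w)$, its *children*, which share only their ports.

The network $L_d$ has $2^d$ light edges. Two facts follow by induction. Every path between its ports uses a light edge. Conversely, if all heavy edges and at least one light edge survive, then the ports remain connected.

For $D\ge1$, let $G$ be $L_D$ with both ports identified to form the source $s$. This graph is series-parallel, that is, it has no $K_4$ minor. The sinks are the centers of the copies of $L_1$, so $h=2^{D-1}$. Light edges cost 1 and heavy edges cost $h$.

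For a sink $t$, let $C_1\subset C_2\subset\dots\subset C_D$ be the nested copies of $L_1,\dots,L_D$ such that $t$ is the center of $C_1$. For $1\le d<D$, let $C'_d$ be the sibling of $C_d$.

**Lemma 9** *Giving length $1/(D+1)$ to the light edges and $0$ to the heavy edges is feasible for the path LP.*

**Proof:** Fix a sink $t$. We exhibit $D+1$ pairs $(Y,B)$ of edge sets such that $|Y|=K-1$ and $Y\cup B$ meets every $s$-$t$ path. The sets $B$ will be pairwise disjoint sets of light edges. Any $K$ edge-disjoint $s$-$t$ paths then use an edge of each $B$, which proves the lemma.

For $1\le d<D$, let $C_{d+1}$ have ports $u,v$ and center $w$. Let $S$ consist of $w$ and the non-port vertices of $C_d$. Then $t\in S$ and $s\notin S$. The boundary of $S$ consists of the bundle of $C_{d+1}$, the bundle of $C_d$, and the edges of $C'_d$ at $w$. Let $Y$ be the union of the two bundles, so $|Y|=k_{d+1}+k_d=K-1$. An $s$-$t$ path that avoids $Y$ must traverse $C'_d$ from $v$ to $w$. So we may take $B$ to be the light edges of $C'_d$.

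Finally, $t$ is incident with exactly $K$ edges, two of them light. Taking either light edge as $B$, and the other $K-1$ edges as $Y$, gives two more pairs. $\square$

The LP of [2] requires, for each sink $t$, a vector $y^t\ge0$ with $y^t(E)\le K-1$ such that every $s$-$t$ path has $(x+y^t)$-length at least 1. The average of the indicator vectors of the $D+1$ sets $Y$ is such a vector. So our solution is feasible for that LP too.

**Lemma 10** *Every feasible cut $F$ costs at least $h$.*

**Proof:** We may assume that $F$ contains only light edges. Call a copy of some $L_d$ *dead* if all its light edges are in $F$. We claim that for each sink $t$, one of $C_1,\dots,C_D$ has a dead child.

Suppose not. We show by downward induction on $d$ that, if $C_d$ has ports $u,v$, then $G-F$ has $K$ edge-disjoint trails from $s$ that use no edge of $C_d$, with $k_d$ of them ending at $u$ and $K-k_d$ at $v$. For $d=D$, take empty trails.

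Given the trails for $d\ge2$, extend those ending at $u$ along the bundle to the center $w$ of $C_d$. Extend one of those ending at $v$ to $w$ through $C'_{d-1}$, which is not dead. Now $K-k_d-1=k_{d-1}$ trails end at $v$ and the rest end at $w$. This is the statement for $d-1$.

At $d=1$ we have $K-2$ trails at $u$ and two at $v$. The bundle and the two light edges of $C_1$ extend all of them to $t$. This contradicts the feasibility of $F$, and proves the claim.

Consider the copies that are maximal under inclusion among those with a dead child. They are edge-disjoint, and by the claim they contain all the sinks. A copy of $L_d$ has $2^{d-1}$ sinks as non-port vertices, and its dead child has $2^{d-1}$ edges in $F$. Hence $|F|\ge h$. $\square$

The fractional solution in Lemma 9 costs $2h/(D+1)$, and $D=1+\log_2h$. We obtain the following.

**Theorem 4** *For every $K\ge3$ and every $h$ that is a power of two, there is a series-parallel single-source instance with $h$ sinks and flow-cut gap at least $1+\frac12\log_2h$. The LP of [2] has at least the same integrality gap on this instance.*

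## 6 Conclusions

For single-source $K$-route edge cuts, the number of sinks need not appear in the approximation ratio. The flow-cut gap, in contrast, is bounded exactly when $K\le2$. The example in Section 5.2 shows where the path LP goes wrong: it lets one light edge serve cuts at many nested levels, whereas the covering LP charges each level separately.

Several questions remain. For fixed $K\ge3$, our lower bound of $\Omega(\log h)$ on the flow-cut gap does not match the $O(\log^2h)$ upper bound of [13]. For unbounded $K$ it would be good to reduce $O(K^2)$ to $O(K)$, matching the single-sink ratio of [6]. We have not treated node costs or node-disjoint paths. Finally, does $K$-route multiway cut have a constant-factor approximation for fixed $K$? Our method does not apply to it, because nested cuts can share deleted edges and Lemma 1 has no direct analogue.
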